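# The Limits of Pure Dynamic Programming for the Minimum-Cost Maximal Multiple-Choice Knapsack Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a capacity $C$ and $n$ items arranged in precedence chains of length at most $m$, we look for a cheapest knapsack packing that cannot be extended. For $m=1$, Furini, Ljubić and Sinnl reduced the running time from $O(n^2C)$ to $O(nC)$. Longer chains give the multiple-choice version, which they proposed for future work. We prove that their improvement does not extend to it for *pure* dynamic programs, which only add costs and take minima. We give such a program with $O(nmC\log n)$ operations, and an unconditional lower bound of $\Omega(nmC/\log^3C)$ whenever $nm\le C$ and $250\log C\le m\le n/(250\log C)$. In particular, $\Omega(n^2C/\log^4n)$ operations are needed for $n^2\le C\le n^{O(1)}$, although $O(nC)$ suffice without maximality. For unrestricted algorithms, we show that the Strong Exponential Time Hypothesis excludes time $O((nC)^{1-\varepsilon})$ already for $m=2$. In contrast, the case $m=1$ with costs polynomial in $C$ can be solved in $\tilde O(n+C^{2-\delta})$ time for some $\delta>0$.

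## 1. Introduction

The dynamic programming (DP) algorithm for the *Knapsack Problem* handles $n$ items and a capacity $C$ in $O(nC)$ time. The same bound holds for the *Multiple-Choice Knapsack Problem* (MCKP), where one item is selected from each of several classes [8]. It also holds for the *Minimum-Cost Maximal Knapsack Packing* (MCMKP), which asks for a cheapest packing that leaves no room for another item [11]. This article determines what happens when the two features are combined.

A *chain instance* consists of a set $I$ of $n$ items with integer weights $w_i\ge1$ and integer costs $p_i\ge0$, an integer capacity $C\ge1$, and a partition of $I$ into $g$ ordered *chains* of at most $m$ items each. We write $w(S)$ and $p(S)$ for the weight and the cost of a set $S$, and assume $w(I)>C$. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors.

**Definition 1 (Maximal Packing).** *A set $S\subseteq I$ is* closed *if it meets every chain in a prefix, possibly empty. A closed set with $w(S)\le C$ is a* packing. *A packing is* maximal *if no other packing contains it.*

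**Definition 2 (Chain-MCMKP).** *Given a chain instance, compute the minimum cost* OPT *of a maximal packing.*

**Definition 3 (Lazy MCKP).** *Given a capacity $C$ and classes of items, with distinct weights inside each class, select one item per class at minimum total cost. The total weight must be at most $C$, and replacing any selected item by a heavier one of its class must exceed $C$.*

The MCMKP is the case $m=1$. In scheduling terms, a chain is a project whose jobs must be done in order, and a worker may stop only when no project has a next job that fits before the deadline $C$. Choosing a prefix of a chain is the same as choosing an item of a class, so our results apply to both problems (see Section 6).

**Literature Overview** Scheduling of this "lazy" kind was introduced by Arkin et al. [4]. Furini, Ljubić and Sinnl first solved the MCMKP in $O(n^2C)$ time, with one knapsack computation for each candidate for the lightest omitted item [10]. They then obtained $O(nC)$ by letting all candidates share one table [11]. The conclusions of [11] propose a lazy version of the MCKP, and Definition 3 is our formalization of it. Ciccarelli et al. [6] recently studied the approximability of the MCMKP. Gourvès, Monnot and Tlilane [12] studied the complexity and approximability of maximal packings under digraph constraints, with costs equal to weights.

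Lower bounds of order $nC$ for the classical Knapsack Problem were based on $(\min,+)$-convolution [7]. The underlying hypothesis has been refuted by Alman and Vassilevska Williams [2]. The Strong Exponential Time Hypothesis (SETH) is unaffected. Under SETH, Abboud et al. [1] proved a lower bound of $C^{1-o(1)}$ for Subset Sum, which our problems inherit. They also proved a Direct-OR theorem and applied it to bicriteria paths. We use that theorem in Section 5.

Unconditional bounds are possible for pure DP, modelled by $(\min,+)$ circuits; see Jerrum and Snir [13], Jukna [14], and the applications to graph problems in [15, 16]. We use their standard technique of cutting and recombining parse trees. We know of no earlier bound showing that maximality makes a knapsack problem with one capacity constraint and an $O(nC)$ pure DP polynomially harder.

**Our Contribution** Our main result is that, for pure DP, maximality costs a factor of $m$, up to polylogarithmic factors and in the range stated in Proposition 3. For long chains, solving one knapsack problem per candidate is therefore nearly optimal, and the factor $n$ saved in [11] cannot be recovered. The lower bound allows a separate program for each choice of weights. It also allows randomization, provided the optimum is never underestimated.

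For unrestricted algorithms we locate a threshold between $m=1$ and $m=2$, assuming SETH. Table 1 collects the results.

| Chains | Algorithms | Upper bound | Lower bound |
|---|---|---|---|
| $m=1$, costs $C^{O(1)}$ | all | $\tilde O(n+C^{2-\delta})$ | |
| $m=2$ | all | $O(nC\log n)$ | $(nC)^{1-o(1)}$ under SETH |
| $250\log C\le m\le \frac{n}{250\log C}$, $nm\le C$ | pure DP | $O(nmC\log n)$ | $\Omega(nmC/\log^3C)$ |
| any length, $n^2\le C\le n^{O(1)}$ | pure DP | $O(n^2C)$ | $\Omega(n^2C/\log^4n)$ |

Table 1: Worst-case bounds for the Chain-MCMKP.

Section 2 characterizes maximal packings and Section 3 derives the DP algorithms. Section 4 proves the main lower bound. Section 5 treats short chains, Section 6 transfers the results to the Lazy MCKP, and Section 7 concludes.

## 2. Solution Properties for the Chain-MCMKP

The *slack* of a packing $S$ is $s(S)=C-w(S)$. An item is *available* for $S$ if it is the first item of its chain outside $S$. Every closed proper superset of $S$ contains an available item, which gives the following.

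**Property 1.** *A packing $S$ is maximal if and only if every available item weighs more than $s(S)$.*

Let $\theta_1<\dots<\theta_R$ be the distinct item weights, which we call *thresholds*. Note that $R\le n$.

**Definition 4 (Admissible Prefix).** *A prefix of a chain is $\theta$-admissible if it is the whole chain, or if the next item weighs at least $\theta$.*

**Proposition 1.** *A closed set $S$ is a maximal packing if and only if, for some threshold $\theta$, its prefix in every chain is $\theta$-admissible and $C-\theta<w(S)\le C$.*

*Proof.* Sufficiency follows from Property 1. For necessity, let $\theta$ be the weight of a lightest available item. One exists because $w(I)>C$. □

## 3. Dynamic Programming Algorithms for the Chain-MCMKP

We use tables $M[0..C]$, where $M[k]$ is the least cost of reaching weight exactly $k$ with the chains processed so far. The *initial table* has $M[0]=0$ and all other entries $\infty$. To *apply* a chain at threshold $\theta$ is to replace $M$ by

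$$M'[k]=\min\{M[k-w(A)]+p(A)\;:\;A\text{ a $\theta$-admissible prefix of the chain},\ w(A)\le k\}.\tag{1}$$

For a chain of $m_j$ items this takes $O(m_jC)$ time. Applying every chain at every threshold solves the problem in $O(n^2C)$ time.

Algorithm 1 shares work between thresholds. It uses the divide-and-conquer scheme familiar from offline dynamic algorithms (see, e.g., [9]). It starts with $\mathrm{OPT}=\infty$, the range $[1,R]$, all chains and the initial table.

**Algorithm 1:** $\mathrm{Solve}([\lambda,\rho],J,M)$

1. For each chain in $J$ with no item weight in $\{\theta_\lambda,\dots,\theta_{\rho-1}\}$, apply it to $M$ at threshold $\theta_\lambda$ and remove it from $J$.
2. If $\lambda=\rho$, replace OPT by the minimum of OPT and all entries $M[k]$ with $k>C-\theta_\lambda$.
3. Otherwise, call Solve on both halves of $[\lambda,\rho]$, each with a copy of $J$ and $M$.

**Proposition 2.** *Algorithm 1 computes* OPT *in $O(nmC\log n)$ time and $O((n+C)\log n)$ space. The value* OPT *can also be computed in $O(2^gnC)$ time.*

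*Proof.* A chain applied in Step 1 has the same admissible prefixes at all of $\theta_\lambda,\dots,\theta_\rho$. When $\lambda=\rho$, all remaining chains are applied. Correctness thus follows from Proposition 1.

A chain survives Step 1 only if the range contains the index of one of its weights. This happens in at most $m_j$ calls per recursion level, so the chain is examined $O(m_j\log n)$ times. The total time is $O(C\log n\sum_jm_j^2)$, and $\sum_jm_j^2\le nm$. Each level stores one table and one list.

For the second bound, keep a table $M_J$ for every set $J$ of chains, over the prefixes admissible so far. Initially $M_\emptyset$ is the initial table and all other tables are $\infty$. Visit the thresholds in decreasing order, as in [11]. When a prefix $A$ of chain $j$ becomes admissible, set
$$M_J[k]:=\min\{M_J[k],\,M_{J\setminus\{j\}}[k-w(A)]+p(A)\}$$
for all $J\ni j$ and $w(A)\le k\le C$. There are $n+g\le2n$ prefixes. After each threshold, read the table of all chains as in Step 2. □

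## 4. A Lower Bound for Pure Dynamic Programming

**Definition 5 (Pure DP).** *Fix the chains, the weights and the capacity. A* pure DP *is a circuit whose inputs are the costs $p_i$ and nonnegative constants, and whose gates return the minimum or the sum of two values. It is* sound *if its output is at least $\mathrm{OPT}(p)$ for every cost vector $p$. It* solves *$p$ if its output on $p$ equals $\mathrm{OPT}(p)$.*

Computations that involve only weights are free in this model. Once infinite entries are omitted, the value computations of [8, 10, 11] and of Section 3 are pure DPs. The goal of this section is the following result.

**Proposition 3.** *Let $n,m,C\ge2$ be integers with $nm\le C$ and $250\log C\le m\le n/(250\log C)$. There are weighted chains of length at most $m$, with at most $n$ items in total, and a distribution on cost vectors with entries in $\{1,n+1\}$, with the following property. For capacity $C$, every sound pure DP that solves a random cost vector with probability at least $1/2$ has $\Omega(nmC/\log^3C)$ gates.*

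In the hard packings, a random half of a group of chains stops just before an item that barely fails to fit. These chains reveal the slack. The other half spreads the weight over a large range. A small circuit cannot separate the two halves, because there are too many ways to choose them. It is therefore forced to repeat the knapsack computation for every value of the slack.

### 4.1 The Instance

Set
$$\ell=\lceil2\log C\rceil+4,\quad f=8\ell+1,\quad h=2f,\quad q=\lfloor m/3\rfloor,$$
$$r=\Big\lfloor\frac n{2hm}\Big\rfloor,\quad K=rq,\quad b=\Big\lfloor\frac C{5hq}\Big\rfloor,\quad Q=qb.$$
We have $h\le114\log C$, so $r\ge1$ and $10h+1\le n/2$. Moreover, $K\le n/(6h)$ and $C/(5hq)\ge3n/(5h)$. Together with $m\ge250\log C$, this gives
$$b\ge3K,\qquad \frac C{10h}\le Q\le\frac C{5h},\qquad q>18\ln(4Q).\tag2$$

The first lemma is a variant of the standard fact that random subsets of a group mix rapidly [3].

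**Lemma 1.** *There are integers $a_t\in[tb,(t+1)b)$, $0\le t<q$, with the following property. For every $k\ge\ell$, the sum of $k$ independent uniform elements of $\{a_0,\dots,a_{q-1}\}$ takes each residue modulo $Q$ with probability between $1/(2Q)$ and $3/(2Q)$.*

*Proof.* Choose the $a_t$ independently and uniformly from their intervals, and let $\varphi(\xi)=\frac1q\sum_te^{2\pi\mathrm i\xi a_t/Q}$. The intervals partition $[0,Q)$, so $\varphi(\xi)$ has mean zero for $1\le\xi<Q$. By Hoeffding's inequality, its real and imaginary parts each exceed $1/3$ in absolute value with probability at most $2e^{-q/18}$. Since $4Qe^{-q/18}<1$, some choice has $|\varphi(\xi)|\le1/2$ for all these $\xi$. By Fourier inversion, each of the probabilities in question then differs from $1/Q$ by at most $2^{-k}\le1/(2Q)$. □

The instance has $r$ *blocks*, numbered $\beta=0,\dots,r-1$. Each consists of $h$ identical chains of $3q$ items. We describe a chain of block $\beta$ by the weights of its nonempty prefixes. For each $t=0,\dots,q-1$, with $\sigma=\beta q+t$, there are three:

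- a *short prefix for $\sigma$*, of weight $(t+1)b$;
- a prefix of weight $(t+1)b+\sigma+1$;
- a *long prefix*, of weight $a_t+2Q$ if $t$ is even and $a_t+3Q$ if $t$ is odd.

The item weights are the successive differences of these numbers in increasing order, starting from $0$. The item after the short prefix for $\sigma$ weighs $\sigma+1\le K$, and we call it *light*.

An item is *heavy* if it weighs at least $2K$. All other items of the chain are heavy, because $b-K\ge2K$, $Q-K\ge2K$, and any two long prefixes differ in weight by more than $b$. Every light item is followed by a heavy one. The weights of the long prefixes are distinct modulo $Q$.

We add, as one-item chains, $\lfloor C/Q\rfloor$ *fillers* of weight $Q$, which are heavy, and one *guard* of weight $K$. In total there are at most $3qhr+10h+1\le n$ items.

A random *test packing* $X$ is drawn as follows.

1. Choose $\sigma\in\{0,\dots,K-1\}$ uniformly. The $h$ chains of block $\lfloor\sigma/q\rfloor$ are *active*. No item is taken from the other blocks.
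2. Choose a uniformly random set $\Phi$ of $f$ active chains. In each of the other $f$ active chains, take the short prefix for $\sigma$.
3. In the chains of $\Phi$, take independent uniform long prefixes, conditioned on the total weight being congruent to $C-\sigma$ modulo $Q$.
4. Add fillers in a fixed order until the weight is $C-\sigma$.

By Lemma 1, the event conditioned on in Step 3 has probability at least $1/(2Q)$. Step 4 is possible because the weight before it is less than $4hQ\le4C/5\le C-\sigma$.

The slack of $X$ is $\sigma$. Its available items are heavy items, the guard, and light items of weight $\sigma+1$. Hence $X$ is a maximal packing. The construction also gives the following.

**Property 2.** *A test packing omits the guard. It contains a light item if and only if it contains the next item of the same chain.*

Let $p^X$ be the cost vector equal to $1$ on $X$ and to $n+1$ elsewhere. This defines the distribution in Proposition 3.

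### 4.2 Recombining Test Packings

Fix a sound pure DP with $G$ gates. A *parse tree* is obtained by unfolding the circuit from its output, keeping one input of every minimum and both inputs of every sum. Its *content* is the multiset of items whose costs occur at its leaves. The output of the circuit is the minimum, over all parse trees, of the sum of the leaves.

**Lemma 2.** *The content of every parse tree contains a maximal packing. If the circuit solves $p^X$, then some parse tree has content exactly $X$.*

*Proof.* Given a parse tree, assign cost $0$ to the items of its content. Assign all other items a cost exceeding the sum of its constant leaves. By soundness, some maximal packing uses only items of cost $0$.

If the circuit solves $p^X$, some parse tree has value at most $|X|\le n$. Its content has at most $|X|$ elements, all from $X$. It contains a maximal packing, which must be $X$ itself. □

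Call $X$ *solved* if the circuit solves $p^X$, and fix a parse tree with content $X$ for each solved $X$. In each chain of $\Phi$, *mark* the last item of $X$. This marks $8\ell+1$ leaves.

Starting at the root, move to a child with more than $4\ell$ marked leaves for as long as one exists. The walk ends at a copy of a sum gate $v$. It splits $X$ into three *parts*: the items below the first input of $v$, those below the second, and the rest. Each part has at most $4\ell$ marks, so any two together have at least $4\ell+1$.

The *type* of $X$ records $v$ and which part has the fewest marks, with ties broken arbitrarily. There are at most $3G$ types. We identify a type with the set $\mathcal T$ of solved test packings having it, and ignore empty types. Within a type, we name the parts $X^1,X^2,X^3$ in one fixed way, with the recorded part last. Then
$$X^1\text{ and }X^2\text{ have at least }2\ell+1\text{ marks each, and }X^3\text{ has at least one.}\tag3$$

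**Lemma 3.** *If $X,Y\in\mathcal T$ and $k\in\{1,2,3\}$, then the multiset $X-X^k+Y^k$ has no repeated item and is a maximal packing.*

*Proof.* Let $U=X-X^k+Y^k$ and $V=Y-Y^k+X^k$. Both parse trees were cut at the same gate, so $U$ and $V$ are contents of parse trees. By Lemma 2 they contain maximal packings $U'$ and $V'$. These omit the guard, so each weighs more than $C-K$. Since $w(U)+w(V)=w(X)+w(Y)\le2C$, the leftover multiset $D=(U-U')+(V-V')$ weighs less than $2K$. Thus $D$ contains no heavy item.

Let $e$ be a light item and $e^+$ the heavy item after it. As $U'$ and $V'$ are closed, $e$ occurs in $U'+V'$ at least as often as $e^+$. The item $e^+$ occurs there as often as in $X+Y$, and by Property 2 this equals the multiplicity of $e$ in $X+Y$. So $e\notin D$. Hence $D$ is empty and $U=U'$. □

**Lemma 4.** *Let $Z$ be the intersection of all members of a type $\mathcal T$. The chains can be partitioned into sets $J_1,J_2,J_3$ such that, for all $X,Y\in\mathcal T$ and all $k$:*

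*(a) every item of $X^k\setminus Z$ lies in a chain of $J_k$;*

*(b) the set that agrees with $Y$ on the chains of $J_k$, and with $X$ elsewhere, is a maximal packing.*

*Proof.* An item of $X^k\cap Y^{k'}$ with $k\ne k'$ would occur twice in $X-X^{k'}+Y^{k'}$, contradicting Lemma 3. So each item used in $\mathcal T$ always lies in the part with the same index. We call this index its *colour*.

Fix a chain, and let $X,Y\in\mathcal T$ have the shortest and the longest prefix in it, respectively. The prefix of $X$ is that of $Z$. If the two prefixes are equal, put the chain in $J_3$. Otherwise put it in $J_k$, where $k$ is the colour of the last item of the prefix of $Y$. The closed set $X-X^k+Y^k$ contains that item, and hence the whole prefix. All items of the prefix outside $Z$ therefore belong to $Y^k$. This proves (a).

Now let $X,Y\in\mathcal T$ be arbitrary. The set $X-X^k+Y^k$ contains $Z$. By (a), outside $Z$ it agrees with $Y$ on $J_k$ and with $X$ elsewhere. So (b) follows from Lemma 3. □

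### 4.3 Counting the Gates

For each type, also let $J_0$ be the set of chains in which $Z$ contains a long prefix. Call a test packing *exceptional* if, for some type and some $k\in\{0,1,2,3\}$, the set $J_k$ contains at least $\ell$ active chains and all of its active chains are in $\Phi$. Call it *regular* otherwise.

Given $\sigma$, the set $\Phi$ is a random half of the active chains. It contains $\ell$ prescribed chains with probability at most $2^{-\ell}$. Therefore
$$\Pr[X\text{ is exceptional}]\le12G\,2^{-\ell}\le\frac{3G}{4C^2}.\tag4$$

**Lemma 5.** *Let $X\in\mathcal T$ be regular. Each of $J_1$ and $J_2$ contains more than $\ell$ chains of $\Phi$ and an active chain outside $\Phi$. Moreover, either $J_3\cap\Phi\ne\emptyset$, or $X$ agrees with $Z$ on some chain of $\Phi$.*

*Proof.* Since $Z\subseteq X$, we have $J_0\subseteq\Phi$, and regularity gives $|J_0|<\ell$. If a marked item lies in the closed set $Z$, then $X$ and $Z$ agree on its chain, and this chain is in $J_0$. So fewer than $\ell$ marks lie in $Z$.

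By (3) and Lemma 4(a), each of $J_1$ and $J_2$ contains more than $\ell$ chains of $\Phi$. By regularity, each also contains an active chain outside $\Phi$. Finally, a mark of $X^3$ lies either in $Z$ or in a chain of $J_3$. □

**Lemma 6.** *All regular members of a type have the same slack and, for each $k\in\{1,2,3\}$, the same weight on the chains of $J_k$.*

*Proof.* Let $X,Y\in\mathcal T$ be regular, with slacks $\sigma$ and $\sigma'$. Exchanging their prefixes on $J_1$ gives maximal packings $U$ and $V$, by Lemma 4(b). By Lemma 5, $X$ stops at a short prefix for $\sigma$ both in a chain of $J_1$ and in a chain of $J_2$. The same holds for $Y$ and $\sigma'$. Hence each of $U$ and $V$ has available items of weights $\sigma+1$ and $\sigma'+1$. Property 1 gives
$$\sigma+\sigma'=s(U)+s(V)\le2\min\{\sigma,\sigma'\}.$$
Thus $\sigma=\sigma'=s(U)=s(V)$. The exchange did not change any total weight, so $X$ and $Y$ have the same weight on $J_1$. The same argument applies to $J_2$, and the claim for $J_3$ follows by subtraction. □

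**Lemma 7.** *A random test packing is a regular member of a given type with probability at most $9f/(2KqQ)$.*

*Proof.* By Lemma 6, only one value of $\sigma$ is possible, and it is chosen with probability $1/K$. Fix this value and a set $\Phi$ for which the type has a regular member. The short prefixes are now fixed, and fillers weigh $0$ modulo $Q$. So Lemma 6 prescribes, for each $k$, the total weight modulo $Q$ of the long prefixes in $J_k\cap\Phi$.

First draw the long prefixes independently, without conditioning. If $J_3\cap\Phi\ne\emptyset$, the three requirements are independent. Those for $J_1$ and $J_2$ each hold with probability at most $3/(2Q)$, by Lemmas 1 and 5. The one for $J_3$ holds with probability at most $1/q$, because the long prefixes have distinct residues.

If $J_3\cap\Phi=\emptyset$, then by Lemma 5 one of the $f$ chains of $\Phi$ must receive the prefix of $Z$. For a given chain this has probability at most $1/q$. At least $\ell$ free chains then remain in each of $J_1\cap\Phi$ and $J_2\cap\Phi$, so Lemma 1 still applies to both.

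In either case the probability is at most $(f/q)\,(3/(2Q))^2$. The conditioning in Step 3 multiplies it by at most $2Q$. □

*Proof of Proposition 3.* If $G\ge C^2/3$, we are done because $nm\le C$. Otherwise (4) shows that a test packing is both solved and regular with probability at least $1/4$. Summing Lemma 7 over the types gives
$$\frac14\le3G\cdot\frac{9f}{2KqQ},\qquad\text{that is,}\qquad G\ge\frac{KqQ}{54f}.$$
Since $Kq=rq^2=\Omega(nm/h)$, $Q\ge C/(10h)$ and $h=2f=O(\log C)$, the bound follows. □

**Corollary 1.** *The bound of Proposition 3 also holds for randomized pure DPs. More precisely, if a random sound circuit with at most $G$ gates solves each cost vector with probability at least $1/2$, then $G=\Omega(nmC/\log^3C)$.*

*Proof.* By averaging, one of the circuits solves $p^X$ with probability at least $1/2$. □

This covers, for example, pure DPs that first partition the items at random, as in colour coding [7].

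**Corollary 2.** *For $n^2\le C\le n^{O(1)}$, there are instances with at most $n$ items and $g=\Theta(\log n)$ chains on which every pure DP that solves all cost vectors has $\Omega(n^2C/\log^4n)$ gates.*

*Proof.* For large $n$, take $m=\lfloor n/(250\log C)\rfloor$ in Proposition 3. Then $r=O(1)$, and $h\le g\le rh+10h+1$. □

In particular, no pure DP uses $2^{o(g)}n^{2-\varepsilon}C$ operations for a fixed $\varepsilon>0$. An exponential dependence on $g$, as in Proposition 2, is thus needed to retain the bound $O(nC)$ in this model.

## 5. Unrestricted Algorithms for Short Chains

### 5.1 Chains of Length Two

For bounded $m$, Algorithm 1 takes $O(nC\log n)$ time. Under SETH, no method is polynomially faster.

**Proposition 4.** *Assume SETH, and let $\gamma\ge1$ and $\varepsilon>0$. No algorithm solves in time $O(n^{1+\gamma-\varepsilon})$ all instances with $m\le2$, $C\le n^\gamma$ and costs at most $C+1$.*

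We use the Direct-OR theorem for Subset Sum.

**Lemma 8 ([1]).** *Assume SETH. For all $\varepsilon,\gamma>0$ there is a constant $d$ such that the following problem cannot be solved in time $O(N^{1+\gamma-\varepsilon})$. Given $N$ Subset Sum instances, each with at most $d\log N$ numbers and target $O(N^\gamma)$, decide whether at least one has a solution.*

*Proof of Proposition 4.* Take the problem of Lemma 8 for $\gamma$ and $\varepsilon/2$. Let the targets be $T_0,\dots,T_{N-1}$, let $T$ be the largest, and let $k=\max\{2,\lceil d\log N\rceil\}$. Discard numbers above $T$, and pad each instance with zeros to $2k$ numbers. A solvable instance then has a solution with exactly $k$ numbers.

Set $H=kT+N$, $B=3kH$ and $C=kB$. For every number $x$ of instance $t$, create a chain of two items:

- a *head*, of weight $B+kx-T_t-t$, whose cost is its weight plus $t$;
- a *tail*, of weight $kt+1$ and cost $C+1$.

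Heads weigh between $B-H$ and $B+H$, and tails weigh at most $kH$. We claim that $\mathrm{OPT}\le C$ if and only if some instance is solvable.

Suppose that $k$ numbers of instance $t$ sum to $T_t$. Their heads have total weight $C-kt$ and total cost $C$. Their tails and all other heads weigh more than $kt$, so this packing is maximal.

Conversely, let $S$ be a maximal packing of cost at most $C$. It contains no tail, and it is nonempty because $B+H\le C$. It has at most $k$ heads, since $(k+1)(B-H)>C$. With fewer than $k$ heads its slack would be at least $B-(k-1)H>kH$, and an available tail would fit. So $S$ consists of exactly $k$ heads, from instances $t_1,\dots,t_k$. Their tails are available, whence $s(S)\le k\min_it_i$ and
$$p(S)=C-s(S)+\sum_it_i\ \ge\ C-k\min_it_i+\sum_it_i\ \ge\ C.$$
Equality holds throughout. Thus all $t_i$ equal some $t$, and $s(S)=kt$. The latter equation says that the $k$ selected numbers sum to $T_t$, which proves the claim.

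The instance has $4kN$ items and $C=O(N^\gamma\log^3N)$. Add single items of weight $C+1$ and cost $0$ until $C\le n^\gamma$. Then $n=O(N\log^3N)$, so time $O(n^{1+\gamma-\varepsilon})$ would contradict Lemma 8. □

### 5.2 Chains of Length One

With $\gamma=1$, Proposition 4 excludes time $\tilde O(n+C^{2-\delta})$ for $m=2$ and every $\delta>0$. For the MCMKP itself such a bound is attainable.

Write $(A\oplus B)[t]=\min_u(A[u]+B[t-u])$ for $(\min,+)$-convolution. We use two known results, both for polynomially bounded integers. First, sequences of length $N$ can be convolved in time $O(N^{2-\delta})$ for some $\delta>0$ [2]. Second, such an algorithm yields the optimal values of a classical knapsack instance, for all capacities up to $C$, in time $\tilde O(n+C^{2-\delta'})$ for some $\delta'>0$ ([7], derandomized in [5, Appendix A]).

**Proposition 5.** *There is $\delta>0$ such that the optimal value of the MCMKP with costs at most $C^{O(1)}$ can be computed in $\tilde O(n+C^{2-\delta})$ time.*

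*Proof.* Take $\delta\le1/2$ small enough for both cited results. Discard the items heavier than $C$. If the rest fit together, we are done. Otherwise sort them by nondecreasing weight, and let $A$ be the shortest initial segment with $w(A)>C$. Its last element is the critical item of [10, 11], and $w(A)\le2C$.

For a segment $J$, let $E_J[t]$ be the least cost of a subset of $J$ of weight exactly $t$. Let $L_J[t]$ be the least cost of a proper subset of $J$ that is a maximal packing of $J$ for capacity $t$. Both are infinite unless $0\le t\le w(J)$, and both are immediate for a single item.

Split $J$ into a first half $J'$ and a second half $J''$. Distinguishing which half contains the first omitted item gives
$$E_J=E_{J'}\oplus E_{J''},\qquad L_J[t]=\min\{(L_{J'}\oplus E_{J''})[t],\ p(J')+L_{J''}[t-w(J')]\}.$$
Compute $L_A$ by this recursion. It has $O(\log C)$ levels, and the tables of one level have total length $O(C)$. We use direct convolution for lengths below $\sqrt C$ and the algorithm of [2] otherwise, representing $\infty$ by a large integer. Each level takes $O(C^{2-\delta})$ time.

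Every packing omits an item of $A$, so $\mathrm{OPT}=(L_A\oplus E_{I\setminus A})[C]$. To find $E_{I\setminus A}$, solve the classical problem on $I\setminus A$ for all capacities $t\le C$, with profits $\mu w_i-p_i$, where $\mu=C\max_ip_i+1$. The optimum for capacity $t$ exceeds $\mu(t-1)$ exactly when weight $t$ is attainable, and it then equals $\mu t-E_{I\setminus A}[t]$. □

## 6. Correspondence Between the Chain-MCMKP and the Lazy MCKP

In a Lazy MCKP instance, we may subtract the least weight of each class from its items and from the capacity. We may then remove classes with a single item.

**Proposition 6.** *The bounds of Propositions 2, 3 and 4 also hold for the Lazy MCKP with $g$ classes of at most $m+1$ items and $n+g$ items in total. In the lower bounds, the costs are replaced by their prefix sums.*

*Proof.* To a class with weights $0=u_0<u_1<\dots<u_k$ corresponds the chain with weights $u_1-u_0,\dots,u_k-u_{k-1}$, and conversely. Selecting $u_j$ corresponds to taking the prefix of length $j$. Some heavier item of the class fits exactly when the next one does, so feasible selections correspond to maximal packings.

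The algorithms of Section 3 access costs only through the values $p(A)$ of prefixes, and they remain correct when these values are arbitrary. This gives the upper bounds. Conversely, all prefix costs of a chain instance can be computed with at most $n$ additions. So an algorithm or a sound circuit for the Lazy MCKP gives one for the Chain-MCMKP with $O(n)$ further operations. □

## 7. Conclusions and Future Work

Maximality alone and multiple choice alone each admit a pure DP with $O(nC)$ operations. Together they require $n^2C$ operations, up to polylogarithmic factors, for $n^2\le C\le n^{O(1)}$. The bound of [11] survives for a fixed number of chains and, up to a logarithm, for chains of fixed length. For fixed length at least two, SETH excludes a polynomial improvement by any method.

Proposition 3 concerns pure DP only, and extending it to all algorithms appears difficult. Algorithm 1 performs $O(n\log n)$ updates of the form (1), each of which is a $(\min,+)$-convolution of length $C+1$. A general lower bound of $n^{1+\varepsilon}C$ in the range of Corollary 2 would therefore imply a polynomially superlinear lower bound for that convolution. When costs equal weights, the updates are Boolean convolutions, and the fast Fourier transform gives $\tilde O(nC)$ time in this range. It remains open whether linear extended formulations of the convex hull of the maximal packings must also pay the factor $m$.
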